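# Primal-dual symmetric methods for finding antiderivatives require exponentially many pieces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cyclically monotone operator on $\mathbb R^d$ whose graph has $n$ points has an antiderivative with at most $n$ affine pieces. Bauschke, Lucet and Wang found a method for choosing piecewise linear-quadratic antiderivatives that turns inversion of the operator into Fenchel conjugation. We determine what this symmetry costs, up to the constant in the exponent.

For $d\ge4$ and $n\ge4d$, every primal-dual symmetric method needs at least $c(n/d)^{cd}$ pieces in the worst case, where $c>0$ is absolute. This holds even if the pieces are arbitrary $C^2$ functions. In the same range, the method of Bauschke, Lucet and Wang needs at most $(n/d)^{8d}$ quadratic pieces. The examples are built from a real version of quantum Tanner codes.

**2020 Mathematics Subject Classification:** Primary 47H05; Secondary 26B25, 52A41, 52B05, 94B05.

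**Keywords:** Antiderivative, cyclically monotone operator, Fenchel conjugate, piecewise linear-quadratic function, piecewise smooth function, polyhedral cone, proximal average, quantum Tanner code.

## 1 Introduction

Let $X=\mathbb R^d$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $\Gamma$ be the set of proper lower semicontinuous convex functions on $X$. An operator $A\colon X\rightrightarrows X$ is *cyclically monotone* if
$$\sum_{i=1}^{l}\langle a_{i+1}-a_i,a_i^*\rangle\le0\tag{1}$$
whenever $(a_1,a_1^*),\dots,(a_l,a_l^*)\in\operatorname{gra}A$ and $a_{l+1}=a_1$. By Rockafellar's theorem [18], such an operator has an *antiderivative*, that is, a function $f\in\Gamma$ with $\operatorname{gra}A\subseteq\operatorname{gra}\partial f$.

Write $\mathcal A$ for the cyclically monotone operators with finite nonempty graph. Following Bauschke, Lucet and Wang [3], an *intrinsic method* $\mathfrak m$ assigns an antiderivative $\mathfrak m_A$ to each $A\in\mathcal A$. It is *primal-dual symmetric* if
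$$(\forall A\in\mathcal A)\quad \mathfrak m_{A^{-1}}=\mathfrak m_A^*.\tag{2}$$
In answer to a question of Rockafellar, symmetric methods with piecewise linear-quadratic output were constructed in [3]. One stated motivation was the efficient storage of convex functions, and the computational model of [15] stores such a function as a list of pieces. Rockafellar's own antiderivatives (see also [11]) have at most one piece per data point. This suggests the following question.

> *Can a primal-dual symmetric method be as economical, or at least use a number of pieces that is polynomial in the size of the data?*

We prove that it cannot. It is familiar that a particular function with few pieces can have a conjugate with many. That does not settle the question, because a method is free to choose another antiderivative. We construct data for which *every* antiderivative $f$ has the property that $f$ or $f^*$ needs exponentially many pieces, whatever $C^2$ functions serve as pieces.

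The closest earlier lower bounds that we know concern polytopes. The inequality of Figiel, Lindenstrauss and Milman [7] forces $\exp(c\sqrt d)$ vertices or facets on a polytope that is centrally symmetric or suitably round. Milo [16] shows that this order is attained under those hypotheses. Barvinok [2] obtains $\exp(cd)$ vertices, provided that there are only $O(d)$ facets. We need the order $\exp(cd)$ without such a proviso, and we obtain it from a different source: the good quantum low-density parity-check codes discovered by Panteleev and Kalachev [17], in the form due to Leverrier and Zémor [12, 13].

The paper is organized as follows. Section 2 defines the piece counts and bounds them for the method of [3] (Theorem 2.3). Section 3 adapts quantum Tanner codes to the real field (Theorem 3.4). In Section 4 we turn these codes into pairs of nested cones between which every polyhedral cone has many generators or many facets (Theorem 4.3). Section 5 extracts such a cone from a piecewise $C^2$ conjugate pair (Proposition 5.1) and proves the main result: for $d\ge4$ and $n\ge4d$, symmetric methods need $c(n/d)^{cd}$ pieces (Theorem 5.3 and Corollary 5.4). For polynomial pieces of bounded degree, the lower bound persists on an open set of data (Theorem 5.5).

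We write $[n]=\{1,\dots,n\}$, $|S|$ for cardinality, and $\operatorname{supp}t$ for the set of nonzero coordinates of $t$. The convex cone generated by $S$ is $\operatorname{cone}S$, and $S^\oplus=\{y\mid\langle x,y\rangle\ge0\text{ for all }x\in S\}$ is the dual cone. For a polyhedral cone $K$, the least size of a generating set is $\gamma(K)$. Other notation from convex analysis is as in [19].

## 2 Counting pieces

**Definition 2.1** *Let $f\in\Gamma$.*

(i) *$p(f)$ is the least number of convex polyhedra with union $\operatorname{dom}f$ on each of which $f$ agrees with a polynomial of degree at most two.*

(ii) *$s(f)$ is the least $N\ge1$ for which there are $C^2$ functions $g_1,\dots,g_N\colon X\to\mathbb R$, called pieces, such that*
$$f(x)\in\{g_1(x),\dots,g_N(x)\}\quad\text{for all }x\in\operatorname{dom}f.\tag{3}$$

(iii) *$s_\mu(f)$ is defined like $s(f)$, with polynomials of degree at most $\mu$ as pieces. The number $s_{\rm loc}(f)$ is defined like $s(f)$, with (3) required only near the origin.*

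*Each number is $+\infty$ if no such representation exists.*

For $\mu\ge2$ we have $s_{\rm loc}\le s\le s_\mu\le p$. Note that (3) places no restriction on the region where a piece is used.

Let $m_A$ be the maximum of the Rockafellar functions of $A$, and let
$$\mathcal P(f_0,f_1):=\Big(\tfrac12\big(f_0+\tfrac12\|\cdot\|^2\big)^*+\tfrac12\big(f_1+\tfrac12\|\cdot\|^2\big)^*\Big)^*-\tfrac12\|\cdot\|^2$$
be the proximal midpoint average. The method of [3, Example 4.19] is
$$\mathfrak b_A:=\mathcal P(m_A,m_{A^{-1}}^*).$$

**Fact 2.2** *Let $A\in\mathcal A$ have at most $n$ points.*

(i) [3, Corollary 3.11 and Example 4.4] *$m_A$ is an antiderivative of $A$. It is a finite maximum of affine functions with slopes in $\operatorname{ran}A$, and hence a maximum of at most $n$ affine functions.*

(ii) [3, Example 4.19] *The method $\mathfrak b$ is primal-dual symmetric, and $\mathfrak b_A$ and $\mathfrak b_A^*$ have full domain.*

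(iii) [4, Theorem 6.1] *For $f_0,f_1\in\Gamma$, we have $\operatorname{Prox}\mathcal P(f_0,f_1)=\frac12\operatorname{Prox}f_0+\frac12\operatorname{Prox}f_1$, where $\operatorname{Prox}f=(\operatorname{Id}+\partial f)^{-1}$.*

**Theorem 2.3** *Let $A\in\mathcal A$ have at most $n$ points, and set $S:=\sum_{i=1}^{d+1}\binom ni$. Then $p(m_A)\le n$ and $p(\mathfrak b_A)\le S^2$. In particular, $p(\mathfrak b_A)\le(n/d)^{8d}$ if $n\ge4d$.*

*Proof.* The first bound follows from Fact 2.2(i). If $g$ is the maximum of affine functions $\ell_1,\dots,\ell_n$, then Carathéodory's theorem gives
$$\operatorname{gra}\partial g=\bigcup_{1\le|I|\le d+1}\{x\mid \ell_i(x)=g(x)\text{ for }i\in I\}\times\operatorname{conv}\{\nabla\ell_i\mid i\in I\}.$$
Thus $\operatorname{gra}\partial m_A$ and $\operatorname{gra}\partial m_{A^{-1}}^*$ are each a union of at most $S$ convex polyhedra. By Fact 2.2(iii), $\operatorname{gra}\partial\mathfrak b_A$ consists of the midpoints of pairs $(x_0,y_0)$ and $(x_1,y_1)$ from these two graphs with $x_0+y_0=x_1+y_1$. It is therefore a union of at most $S^2$ nonempty convex polyhedra $\Pi$. Their projections onto the first factor cover $X$.

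Fix $\Pi$ and a point $(\bar x,\bar y)$ in its relative interior. Integration along a segment yields
$$(\forall(x,y)\in\Pi)\quad \mathfrak b_A(x)=\mathfrak b_A(\bar x)+\tfrac12\langle x-\bar x,y+\bar y\rangle.$$
The right side is a quadratic polynomial on $\operatorname{aff}\Pi$. It depends only on $x$ near $(\bar x,\bar y)$, and hence on all of $\operatorname{aff}\Pi$. Composing it with an affine right inverse of the projection shows that $\mathfrak b_A$ is quadratic on the projection of $\Pi$.

Finally, $n\ge4d$ implies $S\le(en/(d+1))^{d+1}\le(n/d)^{4d}$. ■

## 3 Sparse orthogonal systems

**Definition 3.1** *A $(k,r,w)$-system is a pair $(Y,Z)$ of finite subsets of $\mathbb R^k$ such that*

(i) *$Y\perp Z$ and $|Y|+|Z|<k$;*

(ii) *each vector in $Y\cup Z$ has at most $w$ nonzero coordinates;*

(iii) *each vector in $Z^\perp\setminus\operatorname{span}Y$ or in $Y^\perp\setminus\operatorname{span}Z$ has at least $r$ nonzero coordinates.*

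By (i), both sets in (iii) are nonempty. Over a finite field, such a pair defines a quantum code of distance at least $r$. Codes with bounded $w$ and with $r$ proportional to $k$ were found in [17]. We need real coefficients, and lifting a given code while keeping it sparse is not automatic; see [8]. We therefore give a full proof.

The construction is that of Leverrier and Zémor [12], on the square complex of [5, 17], and the minimality argument follows [13]. Lemma 3.2 is a real analogue of a result from [6, 10]. Its proof follows the plan of [10], with a dimension count in place of the probability estimates.

Set $\varepsilon:=2^{-7}$ and $\eta:=\varepsilon^2/16$. Let $C,D$ be subspaces of $\mathbb R^\Delta$. Then $D\otimes C$ is the space of $\Delta\times\Delta$ matrices with rows in $C$ and columns in $D$. A *line word* is a matrix supported on one row, that row being in $C$, or on one column, that column being in $D$. The sums of line words form the space $(D^\perp\otimes C^\perp)^\perp$. Call $(C,D)$ *robust* if

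(a) each nonzero vector in $C\cup D$ has more than $\Delta/4$ nonzero coordinates;

(b) each sum of line words with at most $\varepsilon^2\Delta^2$ nonzero entries is a sum of at most $2\varepsilon\Delta$ line words.

**Lemma 3.2** *Let $\Delta$ be a positive multiple of $4$. There are subspaces $C,D$ of dimensions $\Delta/4$ and $3\Delta/4$ such that $(C,D)$ and $(C^\perp,D^\perp)$ are both robust.*

*Proof.* Orthogonal complementation preserves the uniform distribution on subspaces. So it suffices to show that independent, uniformly distributed subspaces $C,D$ of dimensions at most $3\Delta/4$ are almost surely robust. Almost surely, restriction to any $3\Delta/4$ coordinates is injective on both. This gives (a).

Fix $I,J\subseteq[\Delta]$ of size at least $(1-\varepsilon)\Delta$. The restrictions $D_I\subseteq\mathbb R^I$ and $C_J\subseteq\mathbb R^J$ are independent and uniformly distributed, with codimensions $m_1,m_2\ge\Delta/5$. We may regard them as the kernels of independent Gaussian matrices $M_1,M_2$ with $m_1,m_2$ rows. Call $x\in\mathbb R^{I\times J}$ *thin* if each row and each column has at most $\varepsilon\Delta$ nonzero entries. We claim that, almost surely,
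$$x\text{ thin and }M_1xM_2^{\mathsf T}=0\quad\Rightarrow\quad x=0.\tag{4}$$

A matrix of rank $\rho\ge1$ is a rational function of the $\rho$ rows and $\rho$ columns through an invertible minor. Hence the thin matrices of rank $\rho$ form a semialgebraic set of dimension at most $2\rho\varepsilon\Delta=\rho\Delta/64$. For a fixed such $x$, the pairs $(M_1,M_2)$ with $\operatorname{rank}M_1x=\rho'$ and $M_1xM_2^{\mathsf T}=0$ have codimension
$$(m_1-\rho')(\rho-\rho')+m_2\rho'.$$
This is at least $\rho\Delta/50$: use the second term if $\rho'\ge\rho/10$, and the first otherwise. So the triples $(x,M_1,M_2)$ violating (4) form a semialgebraic set of smaller dimension than the space of all pairs $(M_1,M_2)$. Its projection to that space is null, which proves the claim.

Assume now (a), and (4) for all $I,J$. Let $x=x'+x''$ have at most $\varepsilon^2\Delta^2$ nonzero entries, where $x'$ has rows in $C$ and $x''$ has columns in $D$. Let $I$ and $J$ index the rows and the columns of $x$ with at most $\varepsilon\Delta$ nonzero entries. Each omits at most $\varepsilon\Delta$ indices. By (4), $x$ vanishes on $I\times J$.

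Thus $x'|_{I\times J}=-x''|_{I\times J}$ lies in $D_I\otimes C_J$, and it extends to some $u\in D\otimes C$. By (a), the rows of $x'-u$ indexed by $I$ vanish, and so do the columns of $x''+u$ indexed by $J$. The decomposition $x=(x'-u)+(x''+u)$ proves (b). ■

The next fact is a standard consequence of Selberg's theorem.

**Fact 3.3** (See [14, Section 4.4].) *There is $\lambda<1$ such that the following holds for every prime $q$. In $G=\mathrm{SL}_2(\mathbb F_q)$, let $c_1,\dots,c_8$ list the four matrices $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}1&0\\\pm1&1\end{smallmatrix}\right)$ and four copies of the identity. Then $\psi\mapsto\frac18\sum_i\psi(c_i\,\cdot)$ has norm at most $\lambda$ on the functions in $\ell^2(G)$ with mean zero.*

**Theorem 3.4** *There are $\delta>0$ and a positive integer $w$ such that a $(k,\lceil\delta k\rceil,w)$-system exists for every $k\ge1$.*

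*Proof.* Fix $l\ge1$ with $\lambda^l\le\eta/2$ and set $\Delta:=8^l$. Let $G$ be as in Fact 3.3, and let $a_1,\dots,a_\Delta$ list all products of $l$ of the $c_i$. This list is invariant under inversion. Splitting $\psi$ into its mean and its mean-zero part shows that
$$\sum_{g,i}\varphi(g)\psi(a_ig)\le\eta\Delta\|\varphi\|_2\|\psi\|_2\quad\text{whenever }|\operatorname{supp}\varphi|\le\eta^2|G|/4.\tag{5}$$
By inversion, (5) also holds with $ga_i$ in place of $a_ig$.

*Step 1: the construction.* The *squares* are the triples $(g,i,j)\in G\times[\Delta]^2$. There are $k=\Delta^2|G|$ of them, and they index our coordinates. The *corners* of $(g,i,j)$ are the four *vertices*
$$(a_i^\alpha ga_j^\beta,\alpha,\beta)\in G\times\{0,1\}^2.$$
We call $(\alpha,\beta)$ the *type* of a vertex, and call the vertex even or odd according to the parity of $\alpha+\beta$. Each vertex is a corner of exactly one square for each $(i,j)$. So we may view vectors supported on the squares at a vertex as $\Delta\times\Delta$ matrices.

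The vertices $(g,0,\beta)$ and $(a_ig,1,\beta)$ share row $i$, and we join them by an *edge* labelled $i$ that carries this row. Likewise, $(g,\alpha,0)$ and $(ga_j,\alpha,1)$ are joined by an edge labelled $j$ that carries their common column $j$. Multiple edges are allowed. Each vertex meets $2\Delta$ edges, and each square has four sides.

Take $C,D$ from Lemma 3.2. Let $Y$ consist of a basis of $D\otimes C$ at each even vertex, and let $Z$ consist of a basis of $D^\perp\otimes C^\perp$ at each odd vertex. The squares common to an even and an odd vertex form a union of common rows or a union of common columns. Hence $Y\perp Z$. Moreover, $|Y|+|Z|\le4|G|\cdot3\Delta^2/16<k$, and Definition 3.1(ii) holds with $w:=\Delta^2$.

*Step 2: a minimal relation.* Let $t\in Z^\perp$ satisfy
$$|\operatorname{supp}t|\le\eta^2|G|/(32\Delta).\tag{6}$$
We shall prove that $t\in\operatorname{span}Y$. A *relation* is a family $(y_e)$ of line words for $(C,D)$, one on each edge $e$, with $\sum_ey_e=0$ in $\mathbb R^k$. Its *value* is the sum of the $y_e$ over the edges with an endpoint of type $(0,1)$.

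At each odd vertex, the restriction of $t$ is a sum of line words. Decompose $t$ at the vertices of type $(0,1)$ and $-t$ at those of type $(1,0)$. Since each edge has exactly one odd endpoint, this gives a relation with value $t$ and at most $4\Delta|\operatorname{supp}t|$ nonzero members.

Among the relations with value in $t+\operatorname{span}Y$, choose one for which $E:=\{e\mid y_e\ne0\}$ is smallest. By (6), the edges in $E$ have at most $\eta^2|G|/4$ endpoints in total. This justifies the uses of (5) below.

Let $\deg v$ count the edges of $E$ at $v$, and let $x_v$ be the sum of the words on the edges at $v$. Let $T$ be the set of vertices with $|\operatorname{supp}x_v|>\varepsilon^2\Delta^2$.

Suppose that we replace the words at $v$ by other line words with the same sum. The rows then change by some $u\in D\otimes C$ and the columns by $-u$. The value is unchanged if $v$ is odd, and it changes by $\pm u\in\operatorname{span}Y$ if $v$ is even. Minimality and (b) therefore give
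$$v\notin T\quad\Rightarrow\quad\deg v\le2\varepsilon\Delta.\tag{7}$$

*Step 3: many edges of $E$ meet $T$.* Fix $i$. Let $\varphi_\beta$ be the characteristic function of the set of $g$ for which the edge carrying row $i$ at $(g,0,\beta)$ lies in $E$. The number of squares $(g,i,j)$ with both row sides in $E$ is
$$\sum_{g,j}\varphi_0(g)\varphi_1(ga_j)\le\tfrac12\eta\Delta\big(\|\varphi_0\|_2^2+\|\varphi_1\|_2^2\big).$$
Sum over $i$ and argue likewise for columns. We find at most $\eta\Delta|E|$ pairs consisting of an edge $e\in E$ and a square on $e$ whose opposite side is in $E$.

Suppose that $e\in E$ has no endpoint in $T$. By (a), $y_e$ is nonzero on more than $\Delta/4$ squares. Each of them has a second side in $E$, because the words sum to zero. By (7), at most $4\varepsilon\Delta$ of them have a side in $E$ adjacent to $e$. So at least $\Delta/8$ have the opposite side in $E$.

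There are thus at most $8\eta|E|\le|E|/2$ such edges $e$. All other edges of $E$ meet $T$, whence
$$|E|\le4\Delta|T|\qquad\text{and}\qquad\sum_u(\deg u)^2\le4\Delta|E|\le16\Delta^2|T|.\tag{8}$$

*Step 4: $T$ is empty.* If $x_v$ is nonzero on a square, then one of the two sides of that square not meeting $v$ lies in $E$. The square is determined by an edge from $v$ to a vertex $u$ together with that edge of $E$ at $u$. Apply (5) to the eight ordered pairs of adjacent types, and then use Cauchy–Schwarz and (8). We obtain
$$\varepsilon^2\Delta^2|T|\le\sum_{v\in T}\ \sum_{\text{edges }vu}\deg u\le2\eta\Delta|T|^{1/2}\Big(\sum_u(\deg u)^2\Big)^{1/2}\le8\eta\Delta^2|T|.$$
Since $8\eta<\varepsilon^2$, the set $T$ is empty. By (8), so is $E$. The value of the relation is then zero, and $t\in\operatorname{span}Y$.

Interchanging even with odd vertices, and $(C,D)$ with $(C^\perp,D^\perp)$, shows in the same way that each $t\in Y^\perp$ satisfying (6) lies in $\operatorname{span}Z$. This proves the theorem for the lengths $k_q=\Delta^2q(q^2-1)$, with the constant $\delta_0:=\eta^2/(32\Delta^3)$.

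*Step 5: other lengths.* If $k\ge k_2$, Bertrand's postulate gives a prime $q$ with $k/11\le k_q\le k$. Append $k-k_q$ coordinates and add their unit vectors to $Y$. If $k<k_2$, take $Z=\varnothing$ and let $Y$ consist of all unit coordinate vectors but one. Thus $\delta:=\min\{\delta_0/11,1/k_2\}$ works. ■

## 4 Intermediate cones

**Definition 4.1** *A pair $(V,H)$ of finite subsets of $X$ is admissible if $V$ spans $X$ and $H\subseteq V^\oplus$. A polyhedral cone $K$ is intermediate for $(V,H)$ if $V\subseteq K$ and $H\subseteq K^\oplus$. We set*
$$\nu(V,H):=\min\{\gamma(K)+\gamma(K^\oplus)\mid K\text{ is intermediate for }(V,H)\}.$$

Our examples start from a product of $k$ cones over polygons. Such cones have few generators, few facets and many faces; compare [1]. We add further coordinates so that each of $m^k$ faces calls for a new generator of $K$ or of $K^\oplus$. The systems of Section 3 will prevent any one generator from serving many faces.

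Write $X=(\mathbb R^3)^k\times\mathbb R^\ell\times\mathbb R^{d-3k-\ell}$. For $x\in X$, call the $k$ components in $\mathbb R^3$ the *blocks* of $x$, and let $\tau(x)$ be the component in $\mathbb R^\ell$. For $t\in\mathbb R^\ell$, set $\hat t:=(0,t,0)$. Let $B_0$ be the standard basis of the last factor.

For $j\in[k]$ and $i\in[m]$, let $v_j(i)$, $h_j(i)$ and $u_j$ be supported on block $j$, where they equal $(1,i,i^2)$, $(i^2,-2i,1)$ and $(1,0,0)$, respectively. Then
$$\langle v_j(i),h_j(i')\rangle=(i-i')^2,\qquad\langle v_j(i),u_j\rangle=\langle u_j,u_j\rangle=1,\qquad\langle u_j,h_j(i)\rangle\ge1.\tag{9}$$
Let $V_0$ be the set of all $v_j(i)$, and let $H_0$ be the set of all $h_j(i)$. Throughout, $m\ge3$, so that each of these sets spans $(\mathbb R^3)^k$.

**Lemma 4.2** *Let $K$ be a polyhedral cone with $V_0\subseteq K$ and $H_0\subseteq K^\oplus$. Let $r\in[k]$, and let $U,W$ be subspaces of $\mathbb R^\ell$ with $U^\perp\not\subseteq W$. Call a vector a witness for $\sigma\in[m]^k$ if it is either*

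(i) *some $x\in K$ with $\tau(x)\notin U$ and $\langle x,h_j(\sigma_j)\rangle=0$ for all $j$, or*

(ii) *some $y\in K^\oplus$ with $\tau(y)\notin W$ and $\langle v_j(\sigma_j),y\rangle=0$ for all $j$.*

*If every witness has at least $r$ nonzero blocks, then $\gamma(K)+\gamma(K^\oplus)\ge(m/2)^r$.*

*Proof.* Let $\mathcal G$ and $\mathcal G'$ be smallest generating sets of $K$ and $K^\oplus$. Fix $\sigma$ and consider the face
$$F:=\{x\in K\mid\langle x,h_j(\sigma_j)\rangle=0\text{ for all }j\}.$$
It is generated by $\mathcal G\cap F$, and by (9) it contains every $v_j(\sigma_j)$. The cone $K$ is defined by the inequalities $\langle\cdot,y\rangle\ge0$ for $y\in\mathcal G'$, so $\operatorname{span}F$ is cut out by those that are tight on $F$. In other words,
$$F^\perp=\operatorname{span}(\mathcal G'\cap F^\perp).\tag{10}$$

If $\mathcal G$ contains no witness of kind (i) for $\sigma$, then $\tau(F)\subseteq U$. In that case choose $t\in U^\perp\setminus W$. Then $\hat t\in F^\perp$, and (10) provides $y\in\mathcal G'\cap F^\perp$ with $\tau(y)\notin W$. This $y$ is a witness of kind (ii).

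If block $j$ of $x$ is nonzero, then $i\mapsto\langle x,h_j(i)\rangle$ is a nonzero polynomial of degree at most two. Hence each member of $\mathcal G$ is a witness of kind (i) for at most $2^rm^{k-r}$ values of $\sigma$. The same holds for $\mathcal G'$ and kind (ii). Therefore $(|\mathcal G|+|\mathcal G'|)\,2^rm^{k-r}\ge m^k$. ■

**Theorem 4.3** *Let $\delta$ and $w$ be as in Theorem 3.4. For $k\ge1$, $m\ge3$ and $d\ge4k$, there is an admissible pair in $\mathbb R^d$ with*
$$|V|+|H|\le4km^w+d\qquad\text{and}\qquad\nu(V,H)\ge(m/2)^{\delta k}.$$

*Proof.* Take a $(k,r,w)$-system $(Y,Z)$ with $r=\lceil\delta k\rceil$, scaled so that all coordinates lie in $[-1,1]$. Let $\ell=k$ and $B:=\{u_j\pm\hat e_j\mid j\in[k]\}$, where the $e_j$ are the unit coordinate vectors. Define
$$V:=V_0\cup B\cup B_0\cup\Big\{\sum_{j\in\operatorname{supp}y}v_j(\sigma_j)\pm\hat y\ \Big|\ y\in Y,\ \sigma\in[m]^k\Big\},$$
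$$H:=H_0\cup B\cup\Big\{\sum_{j\in\operatorname{supp}z}h_j(\sigma_j)\pm\hat z\ \Big|\ z\in Z,\ \sigma\in[m]^k\Big\}.$$
Each $y$ or $z$ contributes at most $2m^w$ vectors. Hence
$$|V|+|H|\le2km+4k+(d-4k)+2km^w\le4km^w+d.$$

Clearly $V$ spans $X$. In a product $\langle v,h\rangle$ with $v\in V$ and $h\in H$, each block contributes a nonnegative amount by (9). Since $Y\perp Z$, the components in $\mathbb R^\ell$ contribute only if one factor is $u_j\pm\hat e_j$ and the other has a nonzero $j$th coordinate in $\mathbb R^\ell$. That contribution is at least $-1$, while block $j$ then contributes at least $1$. So $(V,H)$ is admissible.

Let $K$ be intermediate. We apply Lemma 4.2 with $U=\operatorname{span}Y$ and $W=\operatorname{span}Z$. Let $x$ be a witness of kind (i) for $\sigma$. Testing $x$ against the last family in $H$, with this $\sigma$, gives $\pm\langle\tau(x),z\rangle\ge0$ for all $z\in Z$. Thus $\tau(x)\in Z^\perp\setminus\operatorname{span}Y$, and $\tau(x)$ has at least $r$ nonzero coordinates. Testing against $B$ gives $|\tau(x)_j|\le\langle x,u_j\rangle$, so $x$ has at least $r$ nonzero blocks.

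A witness of kind (ii) is tested against $V$ in the same way. Its component in $\mathbb R^\ell$ lies in $Y^\perp\setminus\operatorname{span}Z$, and it too has at least $r$ nonzero blocks. ■

The constant $\delta$ is very small. In fixed dimension, an elementary construction gives a better exponent.

**Proposition 4.4** *Let $r\ge1$, $k=2r-1$, $m\ge3$ and $d\ge6r-2$. There is an admissible pair in $\mathbb R^d$ with $|V|+|H|\le2km+2^{k+2}+d$ and $\nu(V,H)\ge(m/2)^r$.*

*Proof.* Let $\ell=1$ and set
$$B:=\Big\{\sum_{j\in J}u_j\pm\hat1\ \Big|\ J\subseteq[k],\ |J|=r\Big\},\qquad V:=V_0\cup B\cup B_0,\qquad H:=H_0\cup B.$$
Any two $r$-element subsets of $[k]$ intersect, so (9) shows that $(V,H)$ is admissible. Apply Lemma 4.2 to an intermediate cone, with $U=W=\{0\}$. Every witness $x$ lies in $B^\oplus$ and has $\tau(x)\ne0$. Hence every $r$-element set $J$ contains the index of a nonzero block of $x$. At most $r-1$ blocks vanish, so at least $r$ do not. ■

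**Corollary 4.5** *For every $k\ge1$ there are polytopes $P\subseteq Q$ of dimension $4k-1$, where $P$ has $O(k)$ vertices and $Q$ has $O(k)$ facets, such that every polytope between them has at least $2^{\delta k}$ vertices and facets in total.*

*Proof.* Take $m=4$ and $d=4k$ in Theorem 4.3. Then $H$ also spans $X$, so the cones $\operatorname{cone}V\subseteq H^\oplus$ are pointed and have interior. Intersect them with the hyperplane $\{x\mid\sum_{h\in H}\langle x,h\rangle=1\}$. ■

**Remark 4.6** For comparison, let $P$ be the convex hull of the rows of a $d\times d$ Hadamard matrix and their negatives, and let $Q=[-1,1]^d$. Every polytope between them lies between the balls of radii $1$ and $\sqrt d$. The inequality of [7], as stated in [16, Theorem 1], then yields $\exp(c\sqrt d)$ vertices or facets. Corollary 4.5 has the best possible order, because $P$ itself has only $2^{O(k)}$ faces.

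## 5 The size of primal-dual symmetric antiderivatives

The next result links the two preceding sections to convex functions. The pieces of $f^*$ count the generators of a cone, and they also force $f$ to grow quadratically outside it. This growth makes each facet visible in the Taylor polynomials of the pieces of $f$.

**Proposition 5.1** *Let $f\in\Gamma$ satisfy $f(0)=0=\min f$. Suppose that $f$ and $f^*$ are finite near $0$, that $s_{\rm loc}(f)$ and $s_{\rm loc}(f^*)$ are finite, and that $M:=\operatorname{argmin}f$ has nonempty interior. Then $K:=\operatorname{cone}M$ is polyhedral, and*
$$\gamma(K)\le s_{\rm loc}(f^*),\qquad\gamma(K^\oplus)\le2s_{\rm loc}(f).$$

*Proof.* Both $f$ and $f^*$ are continuous near $0$ and vanish at $0$. We may therefore discard all pieces that do not vanish at $0$.

*Generators.* Let $b_1,\dots,b_N$ be the gradients at $0$ of the pieces of $f^*$. The set $M=\partial f^*(0)$ is compact, and its support function satisfies
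$$\sigma_M(y)=\lim_{\theta\downarrow0}f^*(\theta y)/\theta\in\{\langle b_1,y\rangle,\dots,\langle b_N,y\rangle\}.\tag{11}$$
The finitely many closed sets $\{y\mid\sigma_M(y)=\langle b_i,y\rangle\}$ cover $X$, so the union of their interiors is dense. If the $i$th set has an interior point $y$, then $b_i=\nabla\sigma_M(y)\in M$. It follows that $\sigma_M=\max\{\langle b_i,\cdot\rangle\mid b_i\in M\}$. Thus $M$ is the convex hull of at most $N$ points, and $\gamma(K)\le N$.

*Growth.* Let $x\notin K$. Choose $y$ with $\sigma_M(y)=0$ and $\langle x,y\rangle=1$. By (11), for small $\theta>0$, each piece that agrees with $f^*$ at $\theta y$ has $\langle b_i,y\rangle=0$. Hence $f^*(\theta y)\le L\theta^2$ for some $L>0$ and all small $\theta>0$. The Fenchel–Young inequality with $\theta=\lambda/(2L)$ gives
$$f(\lambda x)\ge\lambda\theta-L\theta^2=\lambda^2/(4L)\quad\text{for all small }\lambda>0.\tag{12}$$

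*Facets.* Expand the pieces of $f$ as $g_i(x)=\ell_i(x)+Q_i(x)+o(\|x\|^2)$, with linear forms $\ell_i$ and quadratic forms $Q_i$. Call $g_i$ *flat* if $\ell_i=0$ and $Q_i=0$. For each nonflat piece, take the first nonzero form among $\ell_i,Q_i$, and let $\pi$ be the product of these forms. Then $\pi$ is a nonzero polynomial of degree at most $2s_{\rm loc}(f)$.

We claim that $\pi$ vanishes on the boundary of $K$. Otherwise there is a closed ball $\Omega$, centred at a boundary point $u$, on which $\pi$ has no zero. For some $\kappa>0$ and all small $\lambda>0$, each nonflat piece then satisfies $|g_i|\ge\kappa\lambda^2$ on $\lambda\Omega$. The flat pieces are uniformly $o(\lambda^2)$ there.

Since $u\in K$, we have $f(\lambda u)=0$ for small $\lambda$. By continuity, $f(\lambda\Omega)$ is an interval containing $0$, so it cannot cross the gap between the flat and the nonflat pieces. Hence $f=o(\lambda^2)$ on $\lambda\Omega$. But $\Omega$ contains a point outside $K$, which contradicts (12).

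Consequently, the linear form defining each facet of $K$ divides $\pi$, and $K$ has at most $2s_{\rm loc}(f)$ facets. As $K$ has nonempty interior, the inner normals of its facets generate $K^\oplus$. ■

**Proposition 5.2** *Let $(V,H)$ be admissible. There is $A\in\mathcal A$ with at most $|V|+|H|+2d+3$ points such that*

(i) *$(0,0)\in\operatorname{gra}A$, and $0$ is interior to both $\operatorname{conv}\operatorname{dom}A$ and $\operatorname{conv}\operatorname{ran}A$;*

(ii) *every antiderivative $f$ of $A$ satisfies $\max\{s_{\rm loc}(f),s_{\rm loc}(f^*)\}\ge\nu(V,H)/3$.*

*Proof.* Define $A_0$ by
$$\operatorname{gra}A_0:=\{(0,0)\}\cup\{(v,0)\mid v\in V\}\cup\{(0,-h)\mid h\in H\}.$$
The indicator function of $\operatorname{cone}V$ is an antiderivative of $A_0$, so $A_0\in\mathcal A$. By Fact 2.2(ii), $A_0$ has an antiderivative $\phi$ such that $\phi$ and $\phi^*$ are finite everywhere.

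Let $z_0,\dots,z_d$ be the vertices of a simplex with $0$ in its interior. Obtain $A$ from $A_0$ by adding, for each $i$, one pair $(z_i,y_i)$ with $y_i\in\partial\phi(z_i)$ and one pair $(x_i,z_i)$ with $x_i\in\partial\phi^*(z_i)$. Then $\operatorname{gra}A\subseteq\operatorname{gra}\partial\phi$, so $A\in\mathcal A$, and (i) holds.

Let $f$ be an antiderivative of $A$. We may assume that $f(0)=0$ and that both counts in (ii) are finite. By (i), $f$ and $f^*$ are finite near $0$. The set $M=\operatorname{argmin}f$ contains $V\cup\{0\}$, so it has interior. For $x\in M$ and $h\in H$, the inclusion $-h\in\partial f(0)$ gives $0=f(x)\ge-\langle x,h\rangle$. By Proposition 5.1, $\operatorname{cone}M$ is therefore an intermediate cone, and $\nu(V,H)\le s_{\rm loc}(f^*)+2s_{\rm loc}(f)$. ■

Our main result follows.

**Theorem 5.3** *There are an absolute constant $c>0$ and constants $c_d>0$ such that the following hold for every $d\ge4$.*

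(i) *For every $n\ge4d$, there is $A\in\mathcal A$ with at most $n$ points all of whose antiderivatives $f$ satisfy*
$$\max\{s(f),s(f^*)\}\ge c\,(n/d)^{cd}.$$

(ii) *For every $n\ge1$, there is $A\in\mathcal A$ with at most $n$ points all of whose antiderivatives $f$ satisfy*
$$\max\{s(f),s(f^*)\}\ge c_d\,n^{\lfloor(d+2)/6\rfloor}.$$

*Proof.* (ii): Set $r:=\lfloor(d+2)/6\rfloor$, $k:=2r-1$ and $m:=\lfloor(n-2^{k+2}-3d-3)/(2k)\rfloor$. If $m\ge3$, Propositions 4.4 and 5.2 give an operator with at most $n$ points and the lower bound $\frac13(m/2)^r$. The finitely many remaining values of $n$ are covered by decreasing $c_d$, since $s\ge1$.

(i): Set $L:=20\cdot4^w$. If $d<L$, the assertion follows from (ii), provided that $c\le1/L$ and $c\le c_d$ for $4\le d<L$. If $d\ge L$, set
$$k:=\lfloor d/L\rfloor\ge d/(2L),\qquad m:=\lfloor4(n/d)^{1/w}\rfloor.$$
Then $d\ge4k$, $m\ge4$, $m/2\ge(n/d)^{1/w}$ and $20km^w\le n$. Theorem 4.3 and Proposition 5.2 give an operator with at most
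$$4km^w+3d+3\le5km^w+3d\le n$$
points, and the lower bound $\frac13(n/d)^{\delta d/(2Lw)}$. ■

**Corollary 5.4** *Let $d\ge4$ and $n\ge4d$, and let $\mathfrak m$ be any primal-dual symmetric intrinsic method on $\mathbb R^d$. Then some $A\in\mathcal A$ with at most $n$ points satisfies*
$$p(\mathfrak m_A)\ge s(\mathfrak m_A)\ge c\,(n/d)^{cd}.$$
*On the other hand, $p(\mathfrak b_A)\le(n/d)^{8d}$ and $p(m_A)\le n$ for every $A\in\mathcal A$ with at most $n$ points.*

*Proof.* Apply Theorem 5.3(i) to $f=\mathfrak m_A$. By (2), $f^*=\mathfrak m_{A^{-1}}$, so $A$ or $A^{-1}$ has the required property. The upper bounds are those of Theorem 2.3. ■

For $n=4d$, symmetry thus raises the worst-case number of pieces from at most $n$ to $2^{\Theta(n)}$. Throughout the stated range, no symmetric method improves on the worst case of $\mathfrak b$ by more than a fixed power.

The operators of Proposition 5.2 are multivalued and in special position. For polynomial pieces of bounded degree, neither feature is essential.

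**Theorem 5.5** *Let $A$ be as in Proposition 5.2, with $n$ points, and let $\mu\ge2$. There is $\rho>0$ such that*
$$\max\{s_\mu(f),s_\mu(f^*)\}\ge\nu(V,H)/3\tag{13}$$
*for every $f\in\Gamma$ such that $\operatorname{gra}\partial f$ comes within distance $\rho$ of each point of $\operatorname{gra}A$. Moreover, $(X\times X)^n$ contains a nonempty open set of cyclically monotone data all of whose antiderivatives satisfy (13).*

*Proof.* Suppose that the first assertion fails. Then there are an integer $N<\nu(V,H)/3$ and functions $f_j\in\Gamma$ with $s_\mu(f_j),s_\mu(f_j^*)\le N$, such that each point of $\operatorname{gra}A$ is a limit of points of $\operatorname{gra}\partial f_j$. Take $(x_j,y_j)\in\operatorname{gra}\partial f_j$ tending to $(0,0)$, and normalize so that $f_j(x_j)=0$.

A subsequence epi-converges to a lower semicontinuous convex function $f$ [19, Theorems 7.6 and 7.17]. Since $f_j\ge\langle\cdot-x_j,y_j\rangle$ and $f_j(x_j)=0$, we have $f\ge0=f(0)$, so $f\in\Gamma$. By the theorems of Wijsman and Attouch [19, Theorems 11.34 and 12.35], $f_j^*$ epi-converges to $f^*$ and $\partial f_j$ converges graphically to $\partial f$. Hence $f$ is an antiderivative of $A$. In particular, $f$ and $f^*$ are finite near $0$. Therefore $f_j\to f$ and $f_j^*\to f^*$ uniformly on a ball $\Omega$ about $0$ [19, Theorem 7.17].

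Let $q_{1j},\dots,q_{Nj}$ be the pieces of $f_j$, and fix a norm on the polynomials of degree at most $\mu$. After passing to a subsequence, for each $i$ either $q_{ij}$ converges to a polynomial $q_i$, or $\|q_{ij}\|\to\infty$ and $q_{ij}/\|q_{ij}\|$ converges to a nonzero polynomial. In the second case, $|q_{ij}(x)|\to\infty$ outside a nowhere dense set.

So $f$ agrees with one of the limits $q_i$ at each point of a dense subset of $\Omega$, and by continuity at each point of $\Omega$. Thus $s_{\rm loc}(f)\le N$. Likewise $s_{\rm loc}(f^*)\le N$, which contradicts Proposition 5.2(ii).

For the second assertion, replace each $(a,a^*)\in\operatorname{gra}A$ by $(a+\theta a^*,a^*+\theta a)$, where $\theta>0$ is so small that every point moves by less than $\rho$. (This is the transformation underlying Goebel's self-dual smoothing [9].) Since $A$ and $A^{-1}$ are cyclically monotone, each cyclic sum (1) for the new data is at most
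$$-\frac\theta2\sum_i\big(\|a_{i+1}-a_i\|^2+\|a_{i+1}^*-a_i^*\|^2\big).$$
This is strictly negative for each of the finitely many cycles of length at least two without repeated points. Every nontrivial cycle decomposes into such cycles. Hence all sufficiently close data are cyclically monotone, and the first assertion applies to their antiderivatives. ■

**Remark 5.6** These bounds concern representations by lists of pieces. They do not exclude short implicit descriptions, such as the formula that defines $\mathfrak b_A$. The radius $\rho$ in Theorem 5.5 is not quantified. In a fixed dimension $d\ge4$, Theorems 5.3(ii) and 2.3 place the optimal exponent of $n$ between $\lfloor(d+2)/6\rfloor$ and $2d+2$. So linear size is impossible for $d\ge10$, but we have not determined the exact exponent.
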